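# A Short Proof of Strong Screening Consistency for Pearson Chi-Square Feature Screening

Claude

*Autonomous unpublished manuscript*

Huang, Li, and Wang (2014) showed that thresholding Pearson's chi-square statistic recovers the relevant binary features with probability tending to one. They assume marginal probabilities bounded away from zero and one, a minimum signal for relevant features, marginal independence for irrelevant ones, and a dimension $p$ with $\log p=O(n^\xi)$ for some $\xi<1$. We give a short and complete proof of their theorem. The statistic is bounded on both sides in terms of the $\ell_1$ distance between a contingency table and the product of its margins. This removes the uniform consistency step, and its Taylor expansion, from the original argument. The proof gives an explicit error bound and uses no condition on the class probabilities. It also allows $K$ classes whenever $K+\log p=o(n)$, provided that the feature probabilities and the signals stay bounded away from zero and each irrelevant feature is independent of the response.

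KEY WORDS: Contingency table; Diverging number of classes; Screening consistency; Total variation distance.

## 1. INTRODUCTION

Marginal screening, introduced by Fan and Lv (2008), has become a standard first step when features far outnumber observations. For a categorical response with categorical features, Huang, Li, and Wang (2014, HLW) proposed screening by Pearson's chi-square statistic and named the procedure PC-SIS. Cui, Li, and Zhong (2015) screened by conditional distribution functions and let the number of classes grow. Ni, Fang, and Wan (2017) studied an adjusted Pearson statistic. Reese, Dai, and Fu (2018) used a trend statistic. Zhang (2024, 2026) used categorical distance covariance and distance correlation. The selection consistency proofs of HLW, Reese, Dai, and Fu, and Zhang follow a common plan. They first show that the screening statistic converges to its population value uniformly over the features, and then insert a threshold.

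For Pearson's statistic, uniform convergence is the awkward part of this plan. Every summand is a quotient with two estimated probabilities in its denominator. HLW refer to a Taylor expansion at this point and leave out the details. Zhang (2024) avoids the denominators by changing the statistic.

The purpose of this article is to prove the HLW theorem, for the unchanged statistic, without that step. Exact recovery requires only that the statistic be small near independence and not small away from it. Both facts follow from a deterministic comparison with the $\ell_1$ distance from independence, which has no denominator. Beyond this comparison, the proof needs only the triangle inequality, Hoeffding's inequality, and a union bound. The comparison does not involve the number of classes. Hence the same proof covers a diverging number of classes, a case HLW left for future study, under the conditions in Remark 2.

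The individual tools are known. The lower comparison is the Cauchy–Schwarz inequality. The upper one is an instance of the bounds on chi-square divergence by total variation under a bounded likelihood ratio (Sason and Verdú 2016). Gretton and Györfi (2010) studied the $\ell_1$ independence statistic and its large deviations. The three-term perturbation bound in our Step 2 is standard and also appears in Zhang (2024). Step 3 is the usual proof of the Bretagnolle–Huber–Carol multinomial inequality; see Weissman et al. (2003). Our contribution is the observation that these tools can replace the uniform consistency argument for PC-SIS. Apart from the Cauchy–Schwarz and Hoeffding inequalities, we derive everything that we use.

Section 2 states the results and compares the two arguments. Section 3 gives three examples that mark the limits of the results, and Section 4 concludes. The full proof is in the Appendix.

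## 2. THE PEARSON CHI-SQUARE SCREENING PROCEDURE

### 2.1 Sure Independence Screening

The observations $(Y_i,X_i)$, $1\le i\le n$, are independent and identically distributed, with $Y_i\in\{1,\dots,K\}$ and $X_i=(X_{i1},\dots,X_{ip})^\top\in\{1,2\}^p$. Their distribution may change with $n$. The true model $\mathcal S_T$ is the smallest $\mathcal S\subset\{1,\dots,p\}$ for which the conditional law of $Y_i$ given $X_i$ depends only on $(X_{ij}:j\in\mathcal S)$. As in HLW, it is assumed to exist. Its size is unrestricted.

For feature $j$, let $\Pi_j$ be the $K\times2$ table with entries $\pi_j^{kl}=P(Y_i=k,X_{ij}=l)$. Its margins are the vectors $a$ and $b_j$, with $a_k=P(Y_i=k)$ and $b_{jl}=P(X_{ij}=l)$. Its departure from independence is the table
$$\omega_j=\Pi_j-ab_j^\top ,$$
whose entries are $\omega_j^{kl}=\mathrm{cov}\{I(Y_i=k),I(X_{ij}=l)\}$. A hat means that probabilities are replaced by sample proportions. The population and sample chi-square measures are
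$$\Delta_j=\sum_{k,l}\frac{(\omega_j^{kl})^2}{a_kb_{jl}},\qquad \widehat\Delta_j=\sum_{k,l}\frac{(\hat\omega_j^{kl})^2}{\hat a_k\hat b_{jl}}. \tag{2.1}$$
A term with zero denominator also has zero numerator and is omitted. For a threshold $c>0$, PC-SIS selects $\widehat{\mathcal S}=\{j:\widehat\Delta_j>c\}$.

### 2.2 Theoretical Properties

In this notation, the conditions of HLW are as follows.

- (C1) (*Response Probability*) All $a_k$ and all $b_{jl}$ lie in $(\pi_{\min},\pi_{\max})$, for constants $0<\pi_{\min}<\pi_{\max}<1$.
- (C2) (*Marginal Covariance*) Every $j\notin\mathcal S_T$ has $\Delta_j=0$. Every $j\in\mathcal S_T$ has $\max_{k,l}(\omega_j^{kl})^2>\omega_{\min}$, for a constant $\omega_{\min}>0$.
- (C3) (*Divergence Rate*) There are constants $\nu>0$ and $\xi\in(0,1)$ with $\log p\le\nu n^\xi$.

**Theorem 1.** (Strong Screening Consistency; HLW) *If $K$ is fixed and (C1)–(C3) hold, then some constant $c>0$ gives $P(\widehat{\mathcal S}=\mathcal S_T)\to1$ as $n\to\infty$.*

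Our argument proves Theorem 1 in the following more precise form. Here and below, $\|\cdot\|$ denotes the sum of the absolute entries of a vector or table.

**Theorem 2.** (Finite Sample Bound) *Let $n$, $p$, and $K$ be arbitrary, and let $\pi_{\min},\delta\in(0,1]$. Suppose that $b_{jl}\ge\pi_{\min}$ for all $j,l$, that $\omega_j=0$ for $j\notin\mathcal S_T$, and that $\|\omega_j\|>\delta$ for $j\in\mathcal S_T$. Then, with $c=\delta^2/4$,*
$$P(\widehat{\mathcal S}\ne\mathcal S_T)\le 4^Kp\,\exp\!\big(-n\pi_{\min}^2\delta^4/1152\big). \tag{2.2}$$

*Remark 1.* The proof also covers two variants mentioned by HLW. If the assumption $\omega_j=0$ for $j\notin\mathcal S_T$ is dropped, the right side of (2.2) still bounds $P(\widehat{\mathcal S}\not\supset\mathcal S_T)$. If each feature has at most $R$ levels, each of probability at least $\pi_{\min}$, the only change is that $4^K$ becomes $2^{KR}$.

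*Remark 2.* Suppose that $b_{jl}\ge\pi_{\min}$ for all $j,l$, that $\Delta_j=0$ for $j\notin\mathcal S_T$, and that $\Delta_j>\Delta_{\min}$ for $j\in\mathcal S_T$, with constants $\pi_{\min},\Delta_{\min}\in(0,1)$. Inequality (A.1) below holds for any probability table, so $\|\omega_j\|\ge\pi_{\min}\Delta_j$. Theorem 2 then applies with $\delta=\pi_{\min}\Delta_{\min}$. Thus PC-SIS with the constant threshold $\delta^2/4$ is selection consistent whenever $K+\log p=o(n)$, however small the class probabilities are.

### 2.3 Comparison With the Original Argument

The only earlier proof of Theorem 1 known to us is that of HLW. (We have not examined the proofs of Ni, Fang, and Wan (2017) for their adjusted statistic.) The HLW proof has four parts:

1. a lower bound on the population values $\Delta_j$;
2. concentration of the marginal and joint frequencies;
3. the deduction that $\max_j|\widehat\Delta_j-\Delta_j|\to0$ in probability;
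4. the choice of a threshold.

Part 3 is the one whose Taylor argument is omitted. Completing it requires control of how the quotients in (2.1) move when the numerator and both margins are perturbed. One can do this by explicit estimates. One can also use uniform continuity on a compact set of tables, which fixes $K$ and yields no explicit constants.

The proof in the Appendix dispenses with parts 1 and 3. It never compares $\widehat\Delta_j$ with $\Delta_j$, and it perturbs no quotient. The quotients enter only through the two-line inequality (A.1). Part 2 becomes a single tail bound for the whole table, which controls the margins automatically.

## 3. EXAMPLES

The following examples are not used in the proof. They show that the linear order in $n$ allowed by (2.2) for $\log p$ and for $K$ cannot be improved in general, and that the lower bound on $b_{jl}$ cannot simply be deleted from Theorem 2.

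In each example, $X_{i1}$ is a nonconstant function of $Y_i$. The remaining features are independent of each other and of $Y_i$, so $\mathcal S_T=\{1\}$. Expanding the square in (2.1) gives
$$\widehat\Delta_j+1=\sum_{k,l}\frac{(\hat\pi_j^{kl})^2}{\hat a_k\hat b_{jl}} .$$
Since $\hat\pi_j^{kl}\le\hat a_k$, we always have $\widehat\Delta_j\le1$. Call an observation *pure* for feature $j$ if that feature is constant among the sampled members of its class. Suppose that $n_l>0$ observations have $X_{ij}=l$ and that $m_l$ of them are pure, for $l=1,2$. Keeping only the classes of pure observations in the sum gives
$$\widehat\Delta_j\ge m_1/n_1+m_2/n_2-1. \tag{3.1}$$

### 3.1 Example 1: Too Many Features

Let $Y_i=X_{i1}$ and all other features be uniform on $\{1,2\}$, and let $p=2^n$. Then $\|\omega_1\|=1$. With probability $1-(1-2^{-n})^{p-1}\to1-e^{-1}$, some irrelevant feature agrees with the first on the whole sample. On this event no threshold recovers $\mathcal S_T$.

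### 3.2 Example 2: Too Many Classes

Let $p=2$, and let $Y_i$ be uniform on an even number $K$ of classes, with $K/n\to\infty$. Set $X_{i1}=1$ exactly when $Y_i\le K/2$, and let $X_{i2}$ be uniform. Again $\|\omega_1\|=1$.

The expected number of observations that share their class with another is at most $n^2/K=o(n)$, and all other observations are pure. For the second feature, $n_l/n\to1/2$ in probability, so (3.1) gives $\widehat\Delta_2\to1$ in probability. A fixed threshold $c<1$ therefore selects feature 2 with probability tending to one. A threshold $c\ge1$ never selects feature 1.

### 3.3 Example 3: Rare Features and a Rare Class

Let $K=3$, with class probabilities $1/2$, $1/2-1/n$, and $1/n$. Set $X_{i1}=1$ exactly when $Y_i=1$. Let $p=n^2$ and $b_{j1}=1/n$ for $j\ge2$.

With probability tending to $e^{-1}$, class 3 contains exactly one observation. Given this, each irrelevant feature equals 1 at that observation and nowhere else with probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. Hence some feature $j\ge2$ does so with conditional probability tending to one. All observations are pure for that feature, so $\widehat\Delta_j=1\ge\widehat\Delta_1$. Thus $\liminf P(\widehat{\mathcal S}\ne\mathcal S_T)\ge e^{-1}$ for any choice of thresholds.

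## 4. CONCLUDING REMARKS

We close with two questions that this article does not address. First, the constants in (2.2) were chosen to keep the proof short, and we do not claim that the dependence on $\delta$ and $\pi_{\min}$ is optimal. Second, our threshold, like that in the HLW proof, depends on the unknown signal strength. Data-driven choices, such as the maximum ratio criterion of HLW, need a separate analysis.

## APPENDIX: PROOF OF THEOREMS 1 AND 2

We prove Theorem 2 in three steps and then read off Theorem 1. Step 1 compares the statistic with an $\ell_1$ distance. Step 2 shows that a feature is classified correctly whenever its table is accurately estimated. Step 3 bounds the probability that some table is not. Put
$$c=\delta^2/4,\qquad \varepsilon=\pi_{\min}\delta^2/24 ,$$
so that $\varepsilon\le\pi_{\min}/2$ and $3\varepsilon\le\delta/2$. Fix a feature $j$ and suppress its index.

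*Step 1.* Both $\hat\pi^{kl}$ and $\hat a_k\hat b_l$ lie in $[0,\hat a_k]$, so their difference satisfies $|\hat\omega^{kl}|\le\hat a_k$. Consequently,
$$\|\hat\omega\|^2\;\le\;\widehat\Delta=\sum_{k,l}\frac{|\hat\omega^{kl}|}{\hat a_k}\cdot\frac{|\hat\omega^{kl}|}{\hat b_l}\;\le\;\frac{\|\hat\omega\|}{\min_l\hat b_l} \tag{A.1}$$
whenever $\min_l\hat b_l>0$. The left inequality is Cauchy–Schwarz, because $\sum_{k,l}\hat a_k\hat b_l=1$.

*Step 2.* Suppose that $\|\widehat\Pi-\Pi\|\le\varepsilon$. Summing along rows or columns gives $\|\hat a-a\|\le\varepsilon$ and $\|\hat b-b\|\le\varepsilon$. In particular, $\min_l\hat b_l\ge\pi_{\min}/2$. Since $\|a\|=\|\hat b\|=1$,
$$\|\hat\omega-\omega\|=\big\|(\widehat\Pi-\Pi)-(\hat a-a)\hat b^\top-a(\hat b-b)^\top\big\|\le3\varepsilon .$$
Now apply (A.1).

- If $j\in\mathcal S_T$, then $\|\hat\omega\|>\delta-3\varepsilon\ge\delta/2$. Hence $\widehat\Delta>c$, and $j\in\widehat{\mathcal S}$.
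- If $j\notin\mathcal S_T$, then $\|\hat\omega\|\le3\varepsilon$. Hence $\widehat\Delta\le6\varepsilon/\pi_{\min}=c$, and $j\notin\widehat{\mathcal S}$.

*Step 3.* Hoeffding's (1963) inequality states that an average of $n$ independent variables with values in $[-1,1]$ exceeds its mean by more than $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. We have
$$\|\widehat\Pi-\Pi\|=\max_s\Big\{\frac1n\sum_{i=1}^n s(Y_i,X_{ij})-E\,s(Y_1,X_{1j})\Big\},$$
where $s$ runs over the $4^K$ assignments of signs $\pm1$ to the $2K$ cells. By Step 2 and a union bound over $s$ and $j$,
$$P(\widehat{\mathcal S}\ne\mathcal S_T)\le P\Big(\max_j\|\widehat\Pi_j-\Pi_j\|>\varepsilon\Big)\le4^Kp\,e^{-n\varepsilon^2/2}.$$
This is (2.2), which proves Theorem 2.

Under (C1) and (C2), the hypotheses of Theorem 2 hold with $\delta=\min(1,\omega_{\min}^{1/2})$, because $\Delta_j=0$ forces $\omega_j=0$ and $\|\omega_j\|\ge\max_{k,l}|\omega_j^{kl}|$. With $K$ fixed, (C3) makes the right side of (2.2) tend to zero. This proves Theorem 1. ∎
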